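# Optimal Boundary Detection for Point Clouds on Intersecting Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary detectors can mistake a place where data crosses itself for a place where it ends. We study $N$ points drawn with positive Lipschitz density from finitely many compact $C^2$ manifolds with boundary, immersed in $\mathbb R^D$, given a bound on their regularity. The manifolds may have different dimensions and may cross, touch or overlap.

If no two boundary pieces fit together in a seam, our first method locates the boundary of the $n$-dimensional part to within $O((\log N/N)^{2/(n+1)}+\sigma)$ under arbitrary perturbations of small size $\sigma$. The constants do not depend on $D$. Our second method treats Gaussian noise of small known level $\sigma$, for fixed $D$, an embedded boundary, and no component of dimension below $n$. It replaces the term $\sigma$ by $(\sigma\log N/N)^{2/(n+3)}+\sigma^2$.

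For $n\ge2$, the first rate is minimax optimal, and so is the second when $\sigma\le(\log N/N)^{1/(n+2)}$. Both match lower bounds for a single embedded ball. When the boundary is embedded, both methods also estimate its normals at the square root of these rates.

## 1 Introduction

Data that lies on manifolds need not lie on one embedded manifold. Hickok et al. (2026) test boundary detectors on unions of disks, on a surface pierced by a segment, and on self-intersecting surfaces. Their hyperplane score is about $1/2$ at interior points and $1$ at boundary points. Beside a transverse crossing it is about $3/4$, and in high ambient dimension it rates self-intersections as highly as the boundary. Their directional uniformity score does better in that experiment, but has no guarantee. Their theorems concern uniform samples from a ball or a half ball.

This raises a basic question: how much accuracy is lost by having to tell a boundary from an intersection? Some loss seems likely. Two manifolds can meet at an arbitrarily small angle. A curve can run along the rim of a surface and outnumber the surface's points there. The rim can even lie inside another manifold, so that the support shows no trace of it.

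We show that, under the assumptions below, only a constant factor is lost.

### 1.1 Contributions

Write $\delta_N=(\log N/N)^{2/(n+1)}$.

The *mirror method* (Theorem 3.1) works on unions of immersed $C^2$ manifolds of mixed dimensions with positive Lipschitz densities. With high probability, everything it flags on clean data is within $O(\delta_N)$ of the true boundary, however the manifolds meet. It finds the boundary to the same accuracy away from seams. It uses only pairwise distances and runs in polynomial time for fixed $n$. It still identifies points near the boundary under Gaussian noise with $\sigma\ll\min\{(D\log N)^{-1/4},(\log N)^{-1/2}\}$.

The *moment method* (Theorem 4.1) locates an embedded boundary more accurately than the Gaussian noise level, when $D$ is fixed and no component has dimension below $n$. Interiors may still meet each other, and the boundary, in any way.

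Theorem 5.1 gives the matching lower bounds. Proposition 5.2 shows that intersections are not harmless for other tasks: under Gaussian noise, the manifolds themselves can be polynomially harder to locate than their boundary.

### 1.2 Related Work

Aamari, Aaron and Levrard (2023) obtained the rate $\delta_N$ for the boundary and $\sqrt{\delta_N}$ for its normals. They assume noise-free samples from an embedded manifold which, like its boundary, has positive reach. They need only upper and lower bounds on the density. The guarantees of Aaron and Cholaquidis (2020) and Calder, Park and Slepčev (2022) also exclude intersections. Kohli et al. (2024) allow high-dimensional noise, but their analysis assumes known tangent spaces and noise orthogonal to them. Qiao and Yao (2026) prove a minimax rate under small Gaussian noise for embedded manifolds without boundary.

For singular data, Belkin et al. (2012) describe graph Laplacians near boundaries and crossings. Stolz et al. (2020) distinguish the two using local cohomology. Aamari and Berenfeld (2024) estimate mixtures of immersed manifolds at optimal rates with no assumption on their intersections, but do not estimate boundaries. We know of no earlier minimax rate for the boundary in that setting.

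Several of our tools have precedents. Slabs spanned by sample points appear in Aamari and Berenfeld (2024). Long thin counting boxes are classical in edge and filament detection (Korostelev and Tsybakov, 1993; Arias-Castro, Donoho and Huo, 2006). The constant shift of squared distances under high-dimensional noise was studied by El Karoui (2010). Removing unwanted components with a product of linear factors is the idea behind annihilating filters (Vetterli, Marziliano and Blu, 2002) and generalized PCA (Vidal, Ma and Sastry, 2005). Proposition 5.2 uses the moment cancellation familiar from finite mixtures (Chen, 1995).

## 2 Intersecting Manifolds

Let $M$ be a finite disjoint union of compact $C^2$ manifolds of positive dimensions, possibly with boundary. Let $M_n$ be its $n$-dimensional part, and let $\varphi:M\to\mathbb R^D$ be a $C^2$ immersion. The clean data are $X_i=\varphi(U_i)$, where $U_1,\dots,U_N$ are independent with a positive Lipschitz density on $M$. Our target is
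$$\Gamma_n=\varphi(\partial M_n).$$

For $b\in\partial M_n$, write $p_b=\varphi(b)$. Let $T_b$ and $E_b$ be the images of the tangent spaces of $M_n$ and $\partial M_n$ at $b$. Let $\eta_b\in T_b$ be the inward unit normal. The angle $\angle$ between two subspaces is the operator norm of the difference of their orthogonal projections.

Fix an integer $K\ge2$. A *sheet* of dimension $n'\le K$ is a triple $(\Psi,H,f)$ in which:

- $\Psi:\mathbb R^{n'}\to\mathbb R^D$ is $K$-bi-Lipschitz and has $K$-Lipschitz derivative;
- $H$ is $\mathbb R^{n'}$ or the half space $\{u_{n'}\ge0\}$;
- $f:\mathbb R^{n'}\to[1/K,K]$ is $K$-Lipschitz.

**Definition 2.1.** The model is *$K$-regular* if $\varphi(M)\subset B(0,K)$ and, for every open ball $B$ of radius $1/K$, the set $\varphi^{-1}(B)$ is a disjoint union of at most $K$ open pieces of the following kind. Each piece has a chart onto $H\cap\Psi^{-1}(B)$ for some sheet, and in this chart $\varphi=\Psi$ and $U_i$ has density $f$.

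Every model above is $K$-regular for some $K$. Indeed, each point has finitely many preimages, a small chart around each extends to a sheet by a cutoff, and compactness gives uniform constants. The definition places no restriction on how the sheets meet.

We use two conditions on the boundary.

- A point $b\in\partial M_n$ is **free** if, for every $b'\in\partial M_n$,
$$|p_b-p_{b'}|+\angle(T_b,T_{b'})+|\eta_b+\eta_{b'}|\ge 1/K. \tag{1}$$
A pair for which the left side vanishes is a *seam*. If there are no seams, then every $b$ is free for large $K$.
- Condition **$(E_n)$** holds if, over each ball, at most one $n$-dimensional sheet has $H\neq\mathbb R^n$. It holds for large $K$ whenever $\varphi$ is injective on $\partial M_n$.

Seams cannot be allowed in general, since two hemispheres can produce the same distribution as a sphere. Some continuity of the density is also needed. Otherwise a disk lying inside a larger disk is indistinguishable from one disk whose density jumps.

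## 3 Mirror Method for Boundary Detection

Like the hyperplane score, our score compares the two sides of a hyperplane. We make two changes.

First, we count inside a thin slab on the inner side and a thicker slab on the outer side. A sheet that stays in the thin slab over a substantial area must stay in the thick slab throughout the window. Unless it ends, it is therefore counted on both sides.

Second, we compare mirror-image cells and take a majority vote. Sheets that cut through the slab, or have lower dimension, affect few cells, however many points they contain.

### 3.1 The algorithm

The input is $n$, $K$, a resolution $\delta$, and a symmetric matrix $\Delta$ of estimated squared distances with zero diagonal. Put
$$\ell=\sqrt\delta,\qquad \rho=C_1\delta,\qquad s_j=2C_0\Lambda^{2j}\delta\quad(0\le j\le K),\qquad \theta=\tfrac12K^{-n-1}.$$
The constants $C_0,\Lambda,C_1$ and the integer $m$ below depend only on $K$. They are chosen in Appendix A.1.

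1. **Frames.** For a tuple $I=(i_0,\dots,i_n)$ and an index $i$, define $g(i)\in\mathbb R^n$ by
$$g(i)_j=\tfrac12(\Delta_{i_0i}+\Delta_{i_0i_j}-\Delta_{ii_j}).$$
Let $G$ have columns $g(i_1),\dots,g(i_n)$. Keep $I$ if the eigenvalues of $G$ lie in $[\ell^2/2,2\ell^2]$. With the Cholesky factorization $G=R^\top R$, set
$$t(i)=R^{-\top}g(i),\qquad h(i)=\big(\Delta_{i_0i}-|t(i)|^2\big)_+^{1/2}.$$
These estimate the coordinates of point $i$ along the plane spanned by $I$, and its height above that plane.

2. **Cells.** For a width $w\in\{\rho,\ell\}$, rescale $t$ to $\xi=(t_1/\ell,\dots,t_{n-1}/\ell,t_n/w)$. Divide $[-1,1]^{n-1}\times[0,1]$ into cubes $Q$ of side $1/m$, and let $Q^*$ be the reflection of $Q$ in $\{\xi_n=0\}$. Before rescaling, each cell has volume $V=\ell^{n-1}w/m^n$. Put
$$N(Q,s)=\#\{i:\xi(i)\in Q,\ h(i)\le s\}.$$

3. **Boundary score.** The score of $I$ at width $w$ is the maximum, over $s\in\{s_0,\dots,s_K\}$, of the fraction of cells satisfying
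$$N(Q,s)-N(Q^*,\Lambda s)\ge\theta NV. \tag{2}$$
We *flag* $I$ if its score at width $\rho$ is at least $1/2$. We *confirm* a flagged tuple if the same holds at width $\ell$.

For fixed $K$, this takes $O(N^{n+2})$ operations once $\Delta$ is known. The dimensions present need not be known, since one can run the method for each $n\le K$.

### 3.2 Guarantees for the mirror score

Call $\Delta$ *$\delta$-accurate* if, for every set $J$ of at most $n+2$ indices, there are points $X_i^J$ such that, for all $i,j\in J$,
$$|X_i^J-X_i|\le\delta,\qquad \big|\Delta_{ij}-|X^J_i-X_j^J|^2\big|\le\delta^2 .$$

Let $e_1,\dots,e_n$ be the Gram–Schmidt frame of the clean vectors $X_{i_j}-X_{i_0}$. The *face* and *normal* of $I$ are
$$F_I=\Big\{X_{i_0}+\sum_{j<n}t_je_j:\ |t_j|\le\ell\Big\},\qquad \eta_I=e_n .$$

**Theorem 3.1.** *There are $C,c>0$, depending only on $K$, with the following property. Let the model be $K$-regular, let $1\le n\le K$, and let $C\delta_N\le\delta\le c$. With probability at least $1-N^{-2}$, the following hold for every $\delta$-accurate $\Delta$.*

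*(a) Every point of a flagged face is within $C\delta$ of $\Gamma_n$. In particular, nothing is flagged if $\Gamma_n=\emptyset$.*

*(b) For every free $b\in\partial M_n$, the point $p_b$ is within $C\delta$ of a flagged face.*

*(c) Under $(E_n)$, every point of $\Gamma_n$ is within $C\delta$ of a confirmed face. Moreover, every point of a confirmed face $F_I$ is within $C\delta$ of some $p_b$ with $|\eta_I-\eta_b|\le C\sqrt\delta$.*

**Corollary 3.2.** *Let the model be $K$-regular, with every point of $\partial M_n$ free. In each case below, suppose that $\delta\le c$. The conclusion then holds with probability at least $1-2N^{-2}$, with constants depending only on $K$.*

*(i) Suppose we observe arbitrary points $Y_i$ with $|Y_i-X_i|\le\sigma$. Take $\Delta_{ij}=|Y_i-Y_j|^2$ and $\delta=C\delta_N+\sigma$. The union of the flagged faces, built from the $Y_i$, is within Hausdorff distance $C\delta$ of $\Gamma_n$. Under $(E_n)$, the confirmed normals built from the $Y_i$ have error at most $C\sqrt\delta$.*

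*(ii) Suppose $Y_i=X_i+\sigma Z_i$ with independent standard Gaussian vectors $Z_i$. Take $\Delta_{ij}=|Y_i-Y_j|^2-2\sigma^2D$ for $i\ne j$, and*
$$\delta=C\big(\delta_N+\sigma(D\log N)^{1/4}+\sigma\sqrt{\log N}\big).$$
*Then $X_{i_0}$ is within $C\delta$ of $\Gamma_n$ for every flagged tuple, and every point of $\Gamma_n$ is within $C\sqrt\delta$ of such an $X_{i_0}$.*

In (ii), the noise vectors may be much longer than the diameter of the clean data.

## 4 Moment Method for Boundary Detection

Now let $Y_i=X_i+\sigma Z_i$ with $\sigma$ known, and put
$$\delta=\delta_N+\Big(\frac{\sigma\log N}{N}\Big)^{2/(n+3)}+\sigma^2. \tag{3}$$
For $\delta_N\ll\sigma\ll1$, this is much smaller than $\sigma$.

The noise blurs nearby sheets together, so we do not try to separate them. A plane is annihilated by differentiation along any of its own directions. A union of planes is therefore annihilated by a product of directional derivatives. A half plane leaves a residue on its edge. This residue determines the edge stably, however close together the planes are.

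### 4.1 The algorithm

By adding noise, we may assume $\sigma\ge C_2\delta_N$ for a large constant $C_2$. This changes (3) by at most a constant factor. Put $\rho=2\sigma$, $\ell=2\sqrt\delta$ and $\varepsilon=\ell^2/\rho$.

1. **Windows.** Let $z$ and the orthonormal basis $(e_1,\dots,e_D)$ range over $\delta$-nets of $B(0,K)$ and $O(D)$. For $w\in\{\rho,\ell\}$, let $W(y)$ be the coordinate vector of $y-z$ in this basis, with the first $n-1$ entries divided by $\ell$, the $n$th by $w$, and the rest by $\rho$. Put $V=\ell^{n-1}w$.

2. **Moments.** Let $\gamma(\xi)=e^{-|\xi|^2/2}$, and for a measure $\lambda$ let
$$\mathfrak m(\lambda)=\Big(\int\partial^\alpha\gamma\,d\lambda\Big)_{|\alpha|\le 8K+5}.$$
The noise in $W(Y_i)$ has a known covariance $\Sigma\preceq \mathrm{Id}/4$. Compute
$$\widehat{\mathfrak m}_\alpha=\frac1{NV}\sum_i(\partial^\alpha\tilde\gamma)(W(Y_i)),\qquad \tilde\gamma(\xi)=\frac{e^{-\xi^\top(\mathrm{Id}-\Sigma)^{-1}\xi/2}}{\det(\mathrm{Id}-\Sigma)^{1/2}}.$$

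3. **Fit.** Let $\lambda_0$ be volume measure on $\mathbb R^{n-1}\times[0,\infty)\times\{0\}$. Accept the window if
$$|\widehat{\mathfrak m}-\mathfrak m(c_0\lambda_0+\kappa)|\le C_3\varepsilon$$
for some $c_0\ge K^{-n-1}$ and some linear combination $\kappa$ of volume measures on at most $K$ affine $n$-planes. Here $C_3=C_3(K,D)$. Output $(z,e_n)$ if both widths are accepted.

### 4.2 Guarantees for the moment fit

**Theorem 4.1.** *There are $C,c>0$, depending only on $K$ and $D$, with the following property. Suppose the model is $K$-regular, satisfies $(E_n)$, and has no component of dimension below $n$. Let $\sigma\le c$ and $N\ge C$, and define $\delta$ by (3). With probability at least $1-N^{-2}$, every output pair $(z,e_n)$ satisfies*
$$|z-p_b|\le C\delta,\qquad |e_n-\eta_b|\le C\sqrt\delta$$
*for some $b\in\partial M_n$, and every $b\in\partial M_n$ satisfies these bounds for some output pair.*

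## 5 Limits of Boundary Detection

In this section $K$ is large in terms of $n$, $N$ is large, and $\sigma\le c$. Constants depend only on $n$.

**Theorem 5.1.** *Let $2\le n\le D$. Put $\delta_-=\delta_N+\sigma$ for arbitrary perturbations of size $\sigma$, and $\delta_-=\delta_N+(\sigma\log N/N)^{2/(n+3)}$ for Gaussian noise. Consider $K$-regular embedded $n$-balls that satisfy $(E_n)$ and have all boundary points free.*

*Every estimator of $\Gamma_n$ has Hausdorff error at least $c\delta_-$, with probability at least $c$, on one of these models. The same holds for estimators of $\{(p_b,\eta_b)\}$, with error $c\sqrt{\delta_-}$.*

Thus Corollary 3.2(i) is optimal for $n\ge2$, including the logarithm. So is Theorem 4.1 when $\sigma\le(\log N/N)^{1/(n+2)}$, because the last term in (3) is then at most the middle one.

**Proposition 5.2.** *Let the noise be Gaussian with $\sigma\ge N^{-2/n}$, and consider $K$-regular models of pure dimension $n$. In each problem below, every estimator has Hausdorff error at least $c(\sigma^4/N)^{2/(n+8)}$, with probability at least $c$, on some model:*

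*(i) estimating $\varphi(M)$ under $(E_n)$, when $D>n$;*

*(ii) estimating $\Gamma_n$ when all boundary points are free but $(E_n)$ is not assumed.*

At $\sigma=N^{-1/(n+2)}$, this error has order $\sigma^{2-4/(n+8)}$, while Theorem 4.1 gives $O(\sigma^2\log N)$. So that theorem cannot be obtained from a uniformly accurate reconstruction of the manifolds. Part (ii) shows that $(E_n)$ cannot be replaced there by the absence of seams.

## 6 Conclusions

For immersed $C^2$ manifolds with positive Lipschitz densities, intersections do not change the minimax rate of boundary estimation. With bounded noise this requires only the absence of seams. With Gaussian noise we proved it for an embedded boundary with no lower-dimensional component, in the stated noise range.

The methods need a bound $K$, their constants are large, and we have not tested them numerically. Cone points, branch points and corners are outside the model. We leave open the sharp Gaussian rate when lower-dimensional components are present or when $D$ grows.

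### AI use statement

This paper, including its proofs, was produced by an AI system.

## A Mathematical Proofs

### A.1 Proof of Theorem 3.1 for the mirror method

Here $C$ and $c$ depend only on $K$. We choose $C_0$ first, then $\Lambda$ and $m$, then $C_1$, and finally the constants in the hypothesis $C\delta_N\le\delta\le c$. In particular, we arrange that $\Lambda s_K\le\rho/(10K)$ and $\rho\le\ell$.

**The sampling event.** Each ball of radius $1/(8K)$ centered on $\varphi(M)$ has probability at least $c$. A maximal $1/(4K)$-separated subset of $\varphi(M)$ therefore has at most $C$ points. Fix sheets over the balls of radius $1/K$ around these points.

In each chart, the sets defined by at most $2K+2$ polynomial inequalities of degree at most two have VC dimension at most $C$. By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-N^{-2}$ every such set $S$ satisfies
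$$\big|\#\{i:U_i\in S\}-N\,\mathbb P(S)\big|\le C\big(\sqrt{N\,\mathbb P(S)\log N}+\log N\big). \tag{4}$$
We work on this event. The rest of the proof is deterministic.

**Notation.** Fix a kept tuple $I$ and a width $w$, and put $z=X_{i_0}$. For $y\in\mathbb R^D$, let $t(y)$, $\xi(y)$ and $h(y)$ be its exact coordinates, rescaled coordinates and height in the clean frame. Use the sheets $(\Psi_a,H_a,f_a)$, of dimensions $n_a$, over one of the fixed balls that contains $B(z,1/(2K))$.

Let $u_a$ minimize $|\Psi_a(u)-z|$ over $\mathbb R^{n_a}$, and let $L_a$ be the affine Taylor map of $\Psi_a$ at $u_a$. The vector $z-\Psi_a(u_a)$ is orthogonal to the plane of $L_a$. Together with the sheet bounds, this gives
$$|u-u_a|\le2K\min\{|\Psi_a(u)-z|,\ |L_a(u)-z|\},\qquad |\Psi_a(u)-L_a(u)|\le K|u-u_a|^2. \tag{5}$$

If $n_a=n$ and $\xi\circ L_a$ is invertible, define
$$\tau_a=\max\{h(L_au):\xi(L_au)\in[-2,2]^n\},\qquad P_a=\xi(L_aH_a),\qquad c_a=\frac{f_a(u_a)}{|\det D(t\circ L_a)|}.$$
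Then $c_a\ge2\theta$. The plane of $L_a$ is a graph over $\operatorname{span}(e_1,\dots,e_n)$ with slope at most $\tau_a/(2w)$. For all other sheets, put $\tau_a=\infty$.

Say that sheet $a$ *separates* $Q$ if $Q\subset P_a$ and $Q^*\cap P_a=\emptyset$. Say that it *opposes* $Q$ if this holds with $Q$ and $Q^*$ exchanged.

**Proof of Theorem 3.1.**

*Flagged faces are near the boundary.* Suppose (2) holds for at least half of the cells at some $s=s_j$. Let $\mathcal F=\{a:\tau_a\le\Lambda s/2\}$.

Use Lemma A.2 to bound $N(Q,s)$ from above and $N(Q^*,\Lambda s)$ from below. Outside a fraction $1/8$ of the cells, it gives
$$\frac{N(Q,s)-N(Q^*,\Lambda s)}{NV}\le\sum_{a\in\mathcal F}c_a\big(\mathbf 1_{Q\subset P_a}-\mathbf 1_{Q^*\subset P_a}\big)+\frac\theta2 .$$
Hence at least $3/8$ of the cells are separated by a member of $\mathcal F$. Some single member separates a fraction at least $1/(4K)$. Lemma A.3 with $w=\rho$ now proves (a).

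Suppose that $(E_n)$ holds and $I$ is confirmed. The separating sheet is the same at both widths, since only one $n$-dimensional sheet has a boundary. Its tangent spaces vary by $O(\sqrt\delta)$ across the window. By Lemma A.3, width $\ell$ gives
$$\angle(T_b,\operatorname{span}(e_1,\dots,e_n))\le C\sqrt\delta .$$
Width $\rho$ gives $\angle(E_b,\operatorname{span}(e_1,\dots,e_{n-1}))\le C\sqrt\delta$ and $\eta_b\cdot e_n>0$. These imply $|\eta_b-e_n|\le C\sqrt\delta$, which is the second assertion of (c).

*The boundary is near flagged faces.* Let $b\in\partial M_n$ lie on sheet $a_0$, and let $L$ be the Taylor map of that sheet at $b$. Take an orthonormal basis $o_1,\dots,o_{n-1}$ of $E_b$, and put $o_0=0$ and $o_n=\eta_b$. For $0\le j\le n$, consider
$$\{u\in H_{a_0}:|L(u)-p_b-\ell o_j|\le\ell/(20n)\},$$
intersected with $\{u_n\le\delta\}$ when $j<n$. This set has probability at least $c\delta^{(n+1)/2}$. By (4), it contains a sample point, whose index we call $i_j$.

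The resulting tuple $I$ is kept. Its first $n$ points are within $C\delta$ of $p_b+E_b$, and its last point is within $C\delta$ of $p_b+T_b$. So $\operatorname{span}(e_1,\dots,e_{n-1})$ and $e_n$ are within $C\sqrt\delta$ of $E_b$ and $\eta_b$. It follows that:

- $p_b$ is within $C\delta$ of $F_I$;
- $\tau_{a_0}\le C\delta$ at both widths;
- over $[-2,2]^{n-1}$, the hyperplane $\partial P_{a_0}$ lies in $\{|\xi_n|\le C\delta/w\}$, and $P_{a_0}$ is its upper side.

These constants do not depend on $C_0,\Lambda,m,C_1$. We may therefore assume that $\tau_{a_0}\le C_0\delta$ and $C\delta/w<1/m$.

The $K+1$ intervals $(s_j/2,\Lambda^2s_j/2]$ are disjoint, so one of them contains no $\tau_a$. Let $s$ be the corresponding $s_j$, and put $\mathcal F=\{a:\tau_a\le s/2\}$. This set contains $a_0$. Lemma A.2, with part (i) applied at thickness $\Lambda s$, shows that outside a fraction $1/8$ of the cells,
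$$\frac{N(Q,s)-N(Q^*,\Lambda s)}{NV}\ge\sum_{a\in\mathcal F}c_a\big(\mathbf 1_{Q\subset P_a}-\mathbf 1_{Q^*\subset P_a}\big)-\frac\theta2 .$$
Sheet $a_0$ separates each of these cells, and $c_{a_0}\ge2\theta$. So (2) holds on each of them that no member of $\mathcal F$ opposes.

Under $(E_n)$ there is no opposing sheet at either width. Hence $I$ is confirmed, which completes (c).

For (b), take $w=\rho$. Suppose some $a\in\mathcal F$ opposes a fraction at least $1/(4K)$ of the cells. Lemma A.3, with $e_n$ reversed, gives $b'\in\partial M_n$ such that
$$|p_b-p_{b'}|+\angle(T_b,T_{b'})+|\eta_b+\eta_{b'}|\le3\tau_a/\rho+C\sqrt\delta<1/K.$$
This contradicts (1). Thus at most $1/4$ of the cells are opposed, the score is at least $5/8$, and $I$ is flagged. $\square$

It remains to establish the three lemmas.

**Lemma A.1.** *Suppose sample $i$ comes from the point $u$ of sheet $a$. Suppose that it is counted in some cell at a thickness $s\le\ell$, or that $|L_a(u)-z|\le3n\ell$. Then*
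$$|t(i)-t(L_au)|+|h(i)-h(L_au)|\le C_0\delta.$$
*Every counted sample comes from one of the sheets under consideration.*

*Proof.* A counted sample has $\Delta_{i_0i}\le|t(i)|^2+h(i)^2\le(n+1)\ell^2$. By accuracy in the first case, and by (5) in the second, $|X_i-z|\le4n\ell$. This also proves the last assertion.

Let $J=I\cup\{i\}$. Replacing $\Delta$ by the squared distances between the points $X^J$ changes $G$, $g(i)$ and $\Delta_{i_0i}$ by $O(\delta^2)$. The matrix $G/\ell^2$ is uniformly positive definite. So $t(i)$ changes by $O(\delta^2/\ell)$ and $h(i)^2$ changes by $O(\delta^2)$. Thus $h(i)$ changes by $O(\delta)$.

Moving the points $X^J$ back to $X$ changes the frame by $O(\delta/\ell)$, and hence changes the coordinates and height by $O(\delta)$. Finally, $|X_i-L_a(u)|\le C\delta$ by (5). $\square$

**Lemma A.2.** *The constants can be chosen so that the following hold for $2C_0\delta\le s\le\rho/2$. Here $Q'$ denotes either $Q$ or $Q^*$.*

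*(i) If $n_a\le n$ and $\tau_a>\Lambda s/2$, then sheet $a$ contributes nothing to $N(Q',s)$, outside a fraction $1/(8K)$ of the cells $Q$.*

*(ii) If $n_a>n$, then sheet $a$ contributes at most $\theta NV/(4K)$ to each $N(Q',s)$.*

*(iii) Suppose $\tau_a\le\rho$. Outside a fraction $1/(8K)$ of the cells, chosen independently of $s$, each $Q'$ is contained in $P_a$ or disjoint from it. For these cells, the contribution of sheet $a$ to $N(Q',s)/(NV)$ is at most $c_a\mathbf 1_{Q'\subset P_a}+\theta/(4K)$. If also $\tau_a\le s/2$, it is at least $c_a\mathbf 1_{Q'\subset P_a}-\theta/(4K)$.*

*Proof.* By Lemma A.1, the error in $\xi$ is at most $C_0/C_1$. We make this much smaller than $1/m$.

(i) The set
$$S=\{\xi(L_au):h(L_au)\le2s\}\cap[-2,2]^n$$
is convex, and only cells within $1/m$ of it receive a contribution.

Suppose $S$ contains a ball of radius $r$. Then $n_a=n$ and $\xi\circ L_a$ is invertible. The height is the norm of an affine function of $\xi$, and is at most $2s$ on that ball. The linear part of this function has norm at most $2s/r$, so $\tau_a\le2s(1+4\sqrt n/r)$. With $\Lambda=4(1+4\sqrt K/r)$, this contradicts the hypothesis.

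Hence $S$ contains no such ball. By John's ellipsoid theorem, it lies in a slab of width $Cr$. The fraction of cells within $1/m$ of this slab is at most $C(r+1/m)$. Choose $r$ small and $m$ large.

(ii) A counted point has $L_a(u)\in\{\xi\in[-2,2]^n,\ h\le\rho\}$. This set is covered by $C\ell^{n-1}w/\rho^n$ balls of radius $2\rho$, whatever the value of $D$. The preimage of each ball under $L_a$ has volume at most $C\rho^{n_a}$. The total probability is therefore at most $Cm^n\rho V$. Now apply (4), using that $\rho$ is small and $NV/\log N$ is large.

(iii) Discard $Q$ if $Q$ or $Q^*$ is within $1/m$ of $\partial P_a$. This removes a fraction at most $C/m$.

Let $Q'_+$ and $Q'_-$ be $Q'$ enlarged and shrunk by $C_0/C_1$ in each coordinate. By Lemma A.1, a counted point has $\xi(L_au)\in Q'_+$. If $\tau_a\le s/2$, every sample of the sheet with $\xi(L_au)\in Q'_-$ is counted.

The slope of the plane is at most $1/2$, so $|\det D(t\circ L_a)|\ge c$. Also, $f_a$ varies by at most $C\ell$ on the relevant set. Hence
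$$\mathbb P\{u\in H_a:\xi(L_au)\in Q'_\pm\}=\big(c_a\mathbf 1_{Q'\subset P_a}+O(mC_0/C_1+\ell)\big)V,$$
where the implied constant does not depend on $C_1$. Choose $C_1$ large and $\delta$ small, and apply (4). $\square$

**Lemma A.3.** *Suppose $\tau_a\le\Lambda s_K$ and sheet $a$ separates a fraction at least $1/(4K)$ of the cells. Then each point of $F_I$ is within $Cw$ of $p_b$ for some boundary point $b$ of that sheet, and*
$$\angle(T_b,\operatorname{span}(e_1,\dots,e_n))\le\tau_a/w+C\sqrt\delta.$$
*If $w=\rho$, then also*
$$\angle(E_b,\operatorname{span}(e_1,\dots,e_{n-1}))\le C\sqrt\delta,\qquad|\eta_b-e_n|\le2\tau_a/\rho+C\sqrt\delta.$$

*Proof.* Write $P_a=\{\xi\cdot\nu\ge\beta\}$ with $|\nu|=1$. On a separated cell,
$$0\le\xi\cdot\nu-\beta<2\xi_n\nu_n .$$
So $\nu_n>0$, and all separated cells lie in a slab of width $2\nu_n$. Their total volume is at least $c$, and therefore $\nu_n\ge c$.

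It follows that $\partial P_a$ is a graph with $|\xi_n|\le C$ over $[-1,1]^{n-1}$. Lifting to the plane of $L_a$, we find that each point of $F_I$ is within $C(w+\tau_a)\le Cw$ of some $L_a(u)$ with $u\in\partial H_a$. Let $b$ be the boundary point with coordinate $u$. By (5), passing from $L_a$ to $\Psi_a$ changes the position by $O(\delta)$, and changes the tangent spaces and normal by $O(\sqrt\delta)$. The slope bound gives the estimate for $T_b$.

Now let $w=\rho$. The affine edge stays within $C\rho$ of a face of side $2\ell$, which gives the estimate for $E_b$. In the coordinates $t$, the inward normal of $P_a$ is proportional to
$$(\nu_1/\ell,\dots,\nu_{n-1}/\ell,\nu_n/\rho),$$
so it is within $C\rho/\ell$ of $e_n$. Lifting to a graph of slope at most $\tau_a/(2\rho)$ moves the unit normal by at most $2\tau_a/\rho$. $\square$

**Proof of Corollary 3.2.** For (i), take $X_i^J=Y_i$. Replacing the clean points of a kept tuple by the observed ones changes its face by $O(\delta)$ and its normal by $O(\sqrt\delta)$.

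For (ii), condition on the clean sample. Let $\Pi_J$ be the projection onto the span of the differences of the $X_i$ with $i\in J$. Its rank $k$ is at most $n+1$. Put $X_i^J=X_i+\sigma\Pi_JZ_i$. For $i\neq j$ in $J$,
$$|Y_i-Y_j|^2=|X_i^J-X_j^J|^2+\sigma^2|(\mathrm{Id}-\Pi_J)(Z_i-Z_j)|^2.$$
The last term has law $2\sigma^2\chi^2_{D-k}$. Apply chi-square tail bounds and a union bound over $J$. With probability at least $1-N^{-2}$, all displacements $|X_i^J-X_i|$ are at most $C\sigma\sqrt{\log N}$, and all the last terms are within $C\sigma^2(\sqrt{D\log N}+\log N)$ of $2\sigma^2D$. So $\Delta$ is $\delta$-accurate, and Theorem 3.1 applies. $\square$

### A.2 Proof of Theorem 4.1 for the moment method

Here constants depend on $K$ and $D$, but not on $C_2$. We have $\rho\le\ell\le\varepsilon$. Also,
$$\varepsilon=2\delta/\sigma\le 2\big(C_2^{-1}+C_2^{-(n+1)/(n+3)}+\sigma\big),$$
which we can make as small as we wish. Let $\mu$ be the law of $X_i$, and put $\mu_W=W_\#\mu/V$.

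The set $\{|W(y)|\le j\}$ is covered by $Cj^DV/\rho^n$ balls of radius $\rho$. So if a measure $\lambda$ gives mass at most $C\rho^{n'}$ to every such ball, then
$$\int e^{-|W(y)|^2/8}\,d\lambda(y)\le CV\rho^{n'-n}. \tag{6}$$
This applies to $\mu$ with $n'=n$. It also applies to each sheet and its linearization, with $n'=n_a$.

**Proof of Theorem 4.1.** Convolving $\tilde\gamma$ with $N(0,\Sigma)$ gives $\gamma$, so $\mathbb E\widehat{\mathfrak m}=\mathfrak m(\mu_W)$. Each summand $(\partial^\alpha\tilde\gamma)(W(Y_i))$ is bounded by $C$ and, by (6), has second moment at most $CV$. By (3),
$$NV\varepsilon^2\ge N\ell^{n+3}/\rho\ge\log N.$$
There are at most $N^C$ windows. By Bernstein's inequality, with probability at least $1-N^{-2}$ all of them satisfy
$$|\widehat{\mathfrak m}-\mathfrak m(\mu_W)|\le C\varepsilon. \tag{7}$$

*Every boundary point is found.* Given $b$, consider the ideal window with $z=p_b$, with $e_1,\dots,e_{n-1}$ spanning $E_b$, and with $e_n=\eta_b$. In Lemma A.4, the measure $\lambda_1$ is then $c_0\lambda_0$, where $c_0$ is the density divided by the Jacobian at $b$. In particular, $c_0\ge K^{-n-1}$.

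Moving to a nearest window in the net changes $W$ by $O(\delta/\rho)=O(\varepsilon)$ on $B(0,K)$. By (6), this changes $\mathfrak m(\mu_W)$ by $O(\varepsilon)$. By (7), the net window is accepted at both widths if $C_3$ is large enough.

*Every output is accurate.* For an accepted window, combine the fit with (7) and Lemma A.4, and divide by $c_0$. The hypothesis of Lemma A.5 holds with $\epsilon=C\varepsilon$. Hence there is an $n$-dimensional sheet $a$ with boundary, and the lemma applies to the half plane $W(L_aH_a)$. The map $L_a$ depends only on $z$, so it is the same at both widths.

Undo the scaling at width $\rho$. The edge of $L_aH_a$ passes within $C\varepsilon\rho\le C\delta$ of $z$. Its direction is within $C\varepsilon\rho/\ell\le C\sqrt\delta$ of $\operatorname{span}(e_1,\dots,e_{n-1})$. A unit vector within $C\varepsilon$ of $e_n$ points into the half plane.

Undo the scaling at width $\ell$. The plane of $L_a$ makes an angle at most $C\varepsilon\rho/\ell\le C\sqrt\delta$ with $\operatorname{span}(e_1,\dots,e_n)$.

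Together these show that the inward normal of $L_aH_a$ is within $C\sqrt\delta$ of $e_n$. By (5), the bounds on position and normal pass to a true boundary point of the sheet. $\square$

**Lemma A.4.** *For any window, take the sheets over $B(z,1/K)$, and define $u_a$ and $L_a$ as in Appendix A.1. Then*
$$\Big|\mathfrak m(\mu_W)-\frac1V\sum_{a:\,n_a=n}\mathfrak m\big((W\circ L_a)_\#(f_a(u_a)\mathbf 1_{H_a}\,du)\big)\Big|\le C\varepsilon .$$
*Under $(E_n)$, the approximating measure is $\lambda_1+\kappa$. Here $\lambda_1$ is a nonnegative multiple of volume on one half plane, and $\kappa$ is a combination of volume measures on at most $K$ planes.*

*Proof.* Let $\psi=\partial^\alpha\gamma$. Whenever $|\xi'-\xi|\le1$, we have $|\psi(\xi')|+|\nabla\psi(\xi')|\le Ce^{-|\xi|^2/4}$. By (6), the region $|\xi|\ge c/\sqrt\varepsilon$ therefore contributes $O(\varepsilon)$ to each normalized integral.

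This region contains the image of the complement of $B(z,1/K)$. So we may replace $\mu$ by the sum of the measures $(\Psi_a)_\#(f_a\mathbf 1_{H_a}du)$. Sheets of dimension above $n$ contribute $O(\rho)=O(\varepsilon)$, again by (6).

Let $n_a=n$. If $K|u-u_a|^2>\rho$, then (5) puts both $W(\Psi_au)$ and $W(L_au)$ in the negligible region. Otherwise these two points are within distance $1$ of each other. Writing $\xi=W(L_au)$, we have $|u-u_a|\le C\ell|\xi|$. Hence
$$\big|\psi(W(\Psi_au))f_a(u)-\psi(\xi)f_a(u_a)\big|\le C\Big(\frac{\ell^2}{\rho}|\xi|^2+\ell|\xi|\Big)e^{-|\xi|^2/4}\le C\varepsilon e^{-|\xi|^2/8}.$$
Integrating and using (6) completes the proof. $\square$

For the next lemma, write $\xi=(x,y)\in\mathbb R^{n-1}\times\mathbb R^{D-n+1}$. Let $e$ be the first coordinate vector of the second factor. Thus $\lambda_0$ has edge $\{y=0\}$ and inward direction $(0,e)$.

**Lemma A.5.** *There are $\epsilon_0,C>0$, depending only on $K$ and $D$, with the following property. Let $\lambda_1$ be a nonnegative multiple of volume on an $n$-dimensional half plane. Let $\kappa$ be any signed combination of volume measures on $k\le2K$ affine $n$-planes. Suppose*
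$$|\mathfrak m(\lambda_0-\lambda_1-\kappa)|\le\epsilon\le\epsilon_0.$$
*Then $\lambda_1\ne0$, and its edge is a graph $y=\beta_0+Bx$ with $|\beta_0|+\|B\|\le C\epsilon$. Moreover, some unit vector $(0,v)$ with $|v-e|\le C\epsilon$ points into the half plane.*

*Proof.*

*Removing the planes.* Each $n$-plane is parallel to a unit vector of the form $(0,v)$, because $x$ has only $n-1$ coordinates. Choose such vectors $v_1,\dots,v_k$ for the planes of $\kappa$. Choose one more, $v$, for $\lambda_1$, with its sign chosen to point weakly inward.

As distributions, $\partial_e\lambda_0=\omega_0$ and $\partial_v\lambda_1=\omega_1$. Here $\omega_0$ is volume on $\{y=0\}$, and $\omega_1$ is a nonnegative multiple of volume on the edge $E$ of $\lambda_1$. Put
$$q(y)=\prod_{j=1}^k(v_j\cdot y),\qquad S_v=q(y)(v\cdot y),\qquad S_e=q(y)(e\cdot y).$$
The operator $q(\nabla_y)$ annihilates $\kappa$.

Let $P$ be a polynomial of degree at most $3k+3$ with bounded coefficients. The function $q(\nabla_y)\partial_v\partial_e(P\gamma)$ is a combination, with bounded coefficients, of derivatives of $\gamma$ of order at most $4k+5\le8K+5$. Testing the hypothesis against it gives
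$$\Big|\int S_v(\nabla_y)(P\gamma)\,d\omega_0-\int S_e(\nabla_y)(P\gamma)\,d\omega_1\Big|\le C\epsilon. \tag{8}$$

On homogeneous polynomials in $y$ of equal degree, use the inner product $\langle S,S'\rangle=S(\nabla)S'$. A product of unit linear forms is never zero. By compactness, a product of at most $2K+2$ linear forms therefore has norm comparable to the product of their norms. This is why no separation between the planes is needed.

*A rough position for the edge.* Taking $P=S_v$ makes the first integral in (8) at least $c$. Hence $\omega_1\ne0$.

Let $g$ be an affine function that vanishes on $E$ and has a unit coefficient vector. Take $P=g^{2k+2}S_v$. The second integral in (8) vanishes, since $P$ vanishes on $E$ to order greater than $k+1$. In the first, all derivatives must fall on $S_v$. Therefore
$$\langle S_v,S_v\rangle\int g(x,0)^{2k+2}e^{-|x|^2/2}\,dx\le C\epsilon .$$
So the coefficients of $g(x,0)$ are $O(\epsilon^{1/(2k+2)})$.

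The affine functions vanishing on $E$ form a space of dimension $D-n+1$. We have just shown that $g\mapsto\nabla_yg$ is nearly an isometry on this space. Thus $E$ is a graph $y=\beta_0+Bx$, and
$$\beta:=|\beta_0|+\|B\|\le C\epsilon^{1/(2k+2)}.$$
Write $\omega_1$ as $a$ times the image of $dx$ under this parametrization, with $a>0$.

*The inward direction.* Take $P=S(y)$, homogeneous of degree $k+1$. Then
$$S_e(\nabla)(Se^{-|y|^2/2})=\langle S_e,S\rangle+O(|y|^2),$$
so (8) gives
$$\langle S_v,S\rangle=a\big(\langle S_e,S\rangle+O(\beta^2)\big)+O(\epsilon).$$
Choosing $S=S_e$ shows that $a\le C$. Letting $S$ vary then shows that $q(y)\,((v-ae)\cdot y)$ has norm $O(\epsilon+\beta^2)$. Since $v$ and $e$ are unit vectors,
$$|a-1|+|v-e|\le C(\epsilon+\beta^2). \tag{9}$$

*A sharp position for the edge.* Take $P=P_1(x)S(y)$, with $S$ homogeneous of degree $k+2$ and $P_1\in\{1,x_1,\dots,x_{n-1}\}$. The first integral in (8) now vanishes. At a point $y_0$,
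$$S_e(\nabla)(Se^{-|y|^2/2})=\langle (y_0\cdot y)S_e,\,S\rangle+O(|y_0|^3).$$
Substitute $y_0=\beta_0+Bx$ and integrate against $P_1(x)e^{-|x|^2/2}$. This isolates $\beta_0$ or one column of $B$. For each of these vectors $y_1$, it follows that $(y_1\cdot y)S_e$ has norm $O(\epsilon+\beta^3)$.

Hence $\beta\le C(\epsilon+\beta^3)$. Since $\beta$ is small, $\beta\le C\epsilon$, and (9) completes the proof. $\square$

### A.3 Proofs of the lower bounds

Fix a smooth function $0\le\chi\le1$, supported in the unit ball, with $\chi(0)=1$. For a unit vector $e$ and small $r$, define
$$\Phi_e^\pm(x)=x\pm r^2\chi((x-e)/r)\,e .$$
These maps have bounded second derivatives and are $C^1$-close to the identity. So all models below are $K$-regular for a fixed large $K$.

**Proof of Theorem 5.1.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^n\subset\mathbb R^D$. Choose $J\ge cr^{-(n-1)}$ unit vectors $e\in\mathbb R^n$ that are $10r$-separated. Let $P_e$ be uniform on the dented ball $\Phi_e^-(\mathbb B)\subset\mathbb B$, and let $P_0$ be uniform on $\mathbb B$.

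The boundaries of these models are pairwise at Hausdorff distance at least $r^2$. Each dent contains a point with $|\eta_b+p_b|\ge cr$, whereas $\eta_b+p_b=0$ outside the dent. So the sets of pairs $(p_b,\eta_b)$ are pairwise at distance at least $cr$.

The removed set $\Omega=\mathbb B\setminus\Phi_e^-(\mathbb B)$ has volume at most $Cr^{n+1}$ and lies in $\{x\cdot e\ge1-2r^2\}$. In particular, $\mathrm{KL}(P_e\|P_0)\le Cr^{n+1}$. Adding independent noise cannot increase this.

For Gaussian noise with $\sigma\ge3r^2$, we can do better. Coordinates outside $\mathbb R^n$ carry no information, so let $g$ be the noise density on $\mathbb R^n$. Put $k=\lfloor\sigma/(3r^2)\rfloor$. The translates $\Omega_j=\Omega-3jr^2e$, for $1\le j\le k$, are disjoint subsets of $\mathbb B$. Joint convexity of $(s,t)\mapsto s^2/t$ gives
$$\int\frac{(\mathbf 1_\Omega*g)^2}{\mathbf 1_{\mathbb B}*g}\le\frac1{k^2}\sum_{j=1}^k\int\frac{(\mathbf 1_\Omega*g)^2}{\mathbf 1_{\Omega_j}*g}\le\frac{|\Omega|}{k^2}\sum_{j=1}^k\exp\!\big((3jr^2/\sigma)^2\big)\le\frac{3|\Omega|}{k}.$$
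After accounting for the normalizing constants,
$$\chi^2(P_e*g\,\|\,P_0*g)\le C(|\Omega|^2+|\Omega|/k)\le Cr^{n+3}/\sigma.$$

Thus, for every $\sigma$ under consideration, the Kullback–Leibler divergence for $N$ observations is at most
$$CNr^{n+1}\min\{1,r^2/\sigma\}.$$
Take $r^2=c\max\{\delta_N,(\sigma\log N/N)^{2/(n+3)}\}$. Since $n\ge2$, $\log J$ is at least a fixed multiple of $\log N$. So the divergence is at most $(\log J)/10$ when $c$ is small. Fano's method (Tsybakov, 2009, Theorem 2.5) proves both Gaussian bounds, including the case $\sigma=0$.

For arbitrary perturbations, it remains to treat $\sigma\ge\delta_N$. Take $r^2=\sigma$, and compare $P_0$ with its image under $\Phi_e^-$. A perturbation of size $\sigma$ makes the two samples identically distributed. Their targets differ by at least $\sigma$ in position and $c\sqrt\sigma$ as sets of pairs. $\square$

**Proof of Proposition 5.2.** Let $M$ consist of two equally weighted copies of the unit $n$-sphere for (i), or of the unit $n$-ball for (ii), with uniform density. In one model, map both copies by the inclusion. In the other, map them by $\Phi_e^+$ and $\Phi_e^-$. The spheres satisfy $(E_n)$ trivially, and all boundary points of the balls are free. In both problems the targets differ by at least $r^2$.

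Condition on the position $x$ in the sphere or ball, but not on the copy, and put $t=r^2\chi((x-e)/r)$. The first model gives $N(x,\sigma^2\mathrm{Id})$. The second gives an equal mixture of $N(x\pm te,\sigma^2\mathrm{Id})$. If $r^2\le\sigma$, their $\chi^2$ divergence is
$$\cosh(t^2/\sigma^2)-1\le t^4/\sigma^4.$$
The event $t\ne0$ has probability at most $Cr^n$. By convexity, the Kullback–Leibler divergence for $N$ observations is at most $CNr^{n+8}/\sigma^4$.

Choose $r^{n+8}=c\sigma^4/N$. The hypothesis $\sigma\ge N^{-2/n}$ ensures that $r^2\le\sigma$, and Le Cam's two-point argument gives the result. $\square$
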